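\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{One Dominant Token: A Short Proof that\\
Entropy-Constrained Mass Maximization is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-H decoding is a greedy heuristic for \textbf{entropy-constrained mass
maximization} (ECMM): keep as much probability mass as possible while the
renormalized distribution has at most $\alpha$ times the original entropy. The
paper that introduced top-H states that ECMM is NP-hard, and argues the case
$\alpha=0.4$ through five lemmas and a numerically calibrated entropy budget. We
give a short, self-contained proof for \textbf{every fixed rational
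$\alpha\in(0,1)$}. Our instances have one dominant token and linearly many light
tokens of nearly equal probability. For sets containing the dominant token, the
entropy constraint is exactly an upper bound on mass, so ECMM becomes Subset
Sum. The reduction uses only integer arithmetic, and its one entropy estimate
follows from $u/(1+u)\le\ln(1+u)\le u$.
\end{abstract}

\section{Introduction}

A language model is often sampled by discarding part of the vocabulary and
renormalizing what remains. Discarding too much makes the text repetitive, and
discarding too little lets implausible tokens through. \citet{toph} express this
choice as an optimization problem, \textbf{\textit{entropy-constrained mass
maximization}} (ECMM). Their main theoretical result (their Theorem~2) is that
ECMM is NP-hard, which motivates their greedy top-H algorithm.

A reduction to ECMM faces two obstacles. The entropy of a truncated distribution
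is not additive over tokens. Moreover, the budget $\alpha H(p)$ cannot be chosen
freely, because it depends on every token in the instance.

\textbf{Our Contributions.} We remove both obstacles with one construction. We
put almost all the mass on a single token and make the others nearly equal.
Entropy is then linear in their weights and their number, up to a negligible
error. The same estimate applies to the whole vocabulary, so the budget is
essentially an $\alpha$-fraction of the total light weight, and one extra
integer sets it to the value we need. This proves NP-hardness for every fixed
rational $\alpha\in(0,1)$. The only external result used is the NP-hardness of
Subset Sum.

\section{Related Work}

\subsection{Truncation Sampling and the ECMM Problem}

Top-$k$ sampling \citep{fan} truncates by rank, and nucleus sampling
\citep{holtzman} by cumulative mass. Top-H \citep{toph} truncates by entropy.
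\citet{davoodi} recover a Lagrangian relaxation of ECMM as a special case of a
Wasserstein-regularized objective.

The only earlier hardness argument for ECMM that we know is in Appendix~A.2 of
\citet{toph}. It takes $\alpha=0.4$ and starts from Subset Sum with a prescribed
cardinality $K$. It moves the weights into a narrow range, duplicates them until
$K\ge20$, and adds $K^6$ ``booster'' tokens to bring the budget near $\ln K$. It
then makes separate entropy estimates for the whole distribution, for sets with
boosters, and for sets without them. The target is an auxiliary problem that
asks for a feasible set of mass exactly $2/3$.

We use none of its lemmas, and that argument has gaps as written. Its
probabilities sum to one only when the source weights sum to the target. Its
entropy-gap lemma asserts a bound strictly below $\ln K$, which fails for $K$
equal weights. Its last step answers the exact-mass question by comparing the
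optimum with $2/3$, without excluding feasible sets of larger mass.

\subsection{Subset Sum Reductions for Entropy Problems}

\citet{kovacevic} reduce Subset Sum to entropy minimization over couplings,
using the equality case of $H(X,Y)\ge H(X)$. Our combinatorial devices are
standard. Padding with zeros to fix a cardinality is folklore, and appending
numbers to adjust a total appears in the reduction to Partition by \citet{karp}.
Adding a large constant to all numbers, so that a sum determines its number of
terms, is also standard, and \citet{toph} use it in their padding and
cardinality-lock lemmas. What we add is the dominant token, which together with
that shift linearizes both sides of the entropy constraint.

\section{Motivational Case Study}

This section gives intuition only.

\textit{When does a bound on entropy act as a bound on mass?}

Give one token a huge weight $D$. If we keep it together with light tokens of
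weights $w_i$, $i\in T$, the entropy is close to
\[
\frac1D\sum_{i\in T}w_i\Bigl(1+\ln\frac{D}{w_i}\Bigr).
\]
The sum is additive, but it is not determined by the mass. For the pairs
$\{2c,2c\}$ and $\{c,3c\}$, which have equal mass, the sums differ by
$c\ln(27/16)$. For large $c$ this swamps the cost of one unit of weight, which
is at most about $\ln D$.

Now add a large $M$ to every light weight. For $\{M+2c,M+2c\}$ and
$\{M+c,M+3c\}$, the sums differ by only about $c^2/M$, while one unit of weight
costs about $\ln(D/M)$. So once $M$ is large enough, a heavier set always has
higher entropy. We will take $D=M^3$.

\section{Theoretical Foundation for the Hardness of ECMM}

\subsection{Formulation of the ECMM Problem}

Let $p$ be a probability vector with rational entries written in binary. For a
set $S$ of tokens, put $\Gamma_S=\sum_{i\in S}p_i$. If $\Gamma_S>0$, let
$q_S=(p_i/\Gamma_S)_{i\in S}$. We write $H$ for Shannon entropy with natural
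logarithms. For a coefficient $\alpha\in(0,1)$, the problem is
\begin{equation}
\tag{ECMM}
\max_S\ \Gamma_S\quad\text{subject to}\quad H(q_S)\le\alpha H(p).
\end{equation}
We call $S$ \emph{feasible} if it satisfies this constraint. The
\emph{entropy-constrained minimum divergence} (ECMD) problem instead minimizes
the Jensen--Shannon divergence $\mathrm{JSD}(p\,\|\,q_S)$ over feasible sets.

\subsection{NP-Hardness of the ECMM Problem}

\begin{theorem}\label{thm:main}
ECMM is NP-hard for every fixed rational $\alpha\in(0,1)$. More precisely, given
$p$ and a rational $\beta$, deciding whether some feasible set has
$\Gamma_S\ge\beta$ is NP-hard under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Appendix~\ref{app:main} gives a direct reduction from Subset Sum.
\end{proof}

In particular, ECMM is NP-hard for $\alpha=0.4$, and also when $\alpha$ is part
of the input.

\begin{corollary}\label{cor:ecmd}
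Finding an optimal set for ECMD is NP-hard for every fixed rational
$\alpha\in(0,1)$.
\end{corollary}
\begin{proof}
The two problems have the same optimal sets; see Appendix~\ref{app:ecmd}.
\end{proof}

\section{Conclusions}

With one dominant token and nearly equal light tokens, the entropy constraint of
ECMM is a knapsack constraint. A single estimate therefore gives NP-hardness at
every rational coefficient. At $\alpha=0.4$, a Subset Sum instance with $m$
numbers becomes a distribution on $5m+6$ tokens.

\begin{thebibliography}{9}

\bibitem[Baghaei Potraghloo et~al.(2025)]{toph}
E.~Baghaei Potraghloo, S.~Azizi, S.~Kundu, and M.~Pedram.
Top-H decoding: Adapting the creativity and coherence with bounded entropy in
text generation. In \emph{NeurIPS}, 2025. arXiv:2509.02510.

\bibitem[Etessami et~al.(2013)]{esy}
K.~Etessami, A.~Stewart, and M.~Yannakakis.
A note on the complexity of comparing succinctly represented integers, with an
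application to maximum probability parsing. arXiv:1304.5429, 2013.

\bibitem[Fan et~al.(2018)]{fan}
A.~Fan, M.~Lewis, and Y.~Dauphin.
Hierarchical neural story generation. In \emph{ACL}, 2018.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem[Gholami Davoodi et~al.(2026)]{davoodi}
A.~Gholami Davoodi, N.~Rezazadeh, S.~P. Mousavi Davoudi, and P.~Pezeshkpour.
Geometry-aware decoding with Wasserstein-regularized truncation and mass
penalties for large language models. arXiv:2602.10346, 2026.

\bibitem[Holtzman et~al.(2020)]{holtzman}
A.~Holtzman, J.~Buys, L.~Du, M.~Forbes, and Y.~Choi.
The curious case of neural text degeneration. In \emph{ICLR}, 2020.

\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of
Computer Computations}, pages 85--103. Plenum, 1972.

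\bibitem[Kova\v{c}evi\'c et~al.(2012)]{kovacevic}
M.~Kova\v{c}evi\'c, I.~Stanojevi\'c, and V.~\v{S}enk.
On the hardness of entropy minimization and related problems.
arXiv:1207.1238, 2012.

\end{thebibliography}

\appendix

\section{Proofs of Theorems}

We write $[n]=\{1,\dots,n\}$, $a(T)=\sum_{i\in T}a_i$ and
$w(T)=\sum_{i\in T}w_i$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Source problem: Subset Sum}

Given positive integers $a_1,\dots,a_m$ and $t$ in binary, it is NP-complete to
decide whether $a(I)=t$ for some $I\subseteq[m]$ \citep{karp,gj}.

\subsubsection{Reduction to ECMM}

Write $\alpha=r/s$ with integers $0<r<s$. After multiplying the instance by
$2r$, we may assume that $a_1,\dots,a_m$, $t$ and $t/\alpha$ are even integers.
Put $n=s(m+1)$ and $k=\alpha n=r(m+1)$. Set $a_{m+1}=\dots=a_{n-1}=0$, and
define $a_n$ by
\[
a([n])=t/\alpha+1 .
\]
Thus $a_n$ is odd, and it may be negative. Let
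\[
B=n+\sum_{i=1}^n|a_i|,\qquad M=8sB^2,\qquad \tau=kM+t .
\]
The tokens are $0,1,\dots,n$, with weights
\[
w_0=M^3,\qquad w_i=M+a_i\in(0,2M)\quad(i\in[n]).
\]
With $Z=M^3+w([n])$, output $p_i=w_i/Z$ and $\beta=(M^3+\tau)/Z$. This takes
polynomial time.

We record two consequences of the definitions. First,
\begin{equation}\label{eq:total}
\alpha\,w([n])=\alpha\,(nM+t/\alpha+1)=\tau+\alpha .
\end{equation}
Second, since $t<a([n])\le B$, every $T\subseteq[n]$ satisfies
\begin{equation}\label{eq:digits}
w(T)-\tau=M(|T|-k)+(a(T)-t),\qquad |a(T)-t|\le 2B<M .
\end{equation}

\subsubsection{Structural lemmas}

For $T\subseteq[n]$, let $h(T)=H(q_{\{0\}\cup T})$, so that $H(p)=h([n])$. Put
\[
L=2\ln M>1,\qquad G(T)=L\,w(T)+M|T| .
\]

\begin{lemma}[Entropy is almost linear]\label{lem:linear}
For every $T\subseteq[n]$, we have $0\le G(T)-M^3h(T)<L/s$.
\end{lemma}

\begin{proof}
We apply twice the inequality
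\begin{equation}\label{eq:log}
\frac{u}{1+u}\le\ln(1+u)\le u\qquad(u>-1).
\end{equation}
Let $\sigma=w(T)/M^3$ and $F=\sum_{i\in T}w_i\bigl(1+\ln(M^3/w_i)\bigr)$. By the
definition of entropy,
\[
M^3h(T)=M^3\ln(1+\sigma)+\frac1{1+\sigma}\sum_{i\in T}w_i\ln\frac{M^3}{w_i}.
\]
The last sum is nonnegative, so \eqref{eq:log} with $u=\sigma$ gives
$F/(1+\sigma)\le M^3h(T)\le F$. Hence
\begin{equation}\label{eq:first}
0\le F-M^3h(T)\le\sigma F .
\end{equation}
Next, $\ln(M^3/w_i)=L-\ln(1+a_i/M)$, and therefore
\[
G(T)-F=\sum_{i\in T}\Bigl((M+a_i)\ln(1+a_i/M)-a_i\Bigr).
\]
By \eqref{eq:log} with $u=a_i/M$, the $i$th term lies in $[0,a_i^2/M]$. Hence
\begin{equation}\label{eq:second}
0\le G(T)-F\le B^2/M .
\end{equation}
Finally, $\sigma\le2n/M^2$ and $F\le G(T)\le3nML$. Adding \eqref{eq:first} and
\eqref{eq:second} gives
\[
0\le G(T)-M^3h(T)\le\frac{6n^2L+B^2}{M}\le\frac{7B^2L}{M}<\frac Ls .\qedhere
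\]
\end{proof}

\begin{lemma}[The entropy bound is a mass bound]\label{lem:mass}
For $T\subseteq[n]$, the set $\{0\}\cup T$ is feasible if and only if
$w(T)\le\tau$.
\end{lemma}

\begin{proof}
By \eqref{eq:total} and $\alpha n=k$,
\[
\Delta:=G(T)-\alpha G([n])=L\bigl(w(T)-\tau-\alpha\bigr)+M(|T|-k).
\]
If $w(T)\le\tau$, then $|T|\le k$ by \eqref{eq:digits}, so
$\Delta\le-\alpha L\le-L/s$. Otherwise $w(T)\ge\tau+1$, and $|T|\ge k$ by
\eqref{eq:digits}, so $\Delta\ge(1-\alpha)L\ge L/s$.

By Lemma~\ref{lem:linear}, applied to $T$ and to $[n]$, the quantity
$\Delta-M^3\bigl(h(T)-\alpha H(p)\bigr)$ is a difference of two numbers in
$[0,L/s)$, so its absolute value is less than $L/s$. Thus $h(T)-\alpha H(p)$ has
the same sign as $\Delta$.
\end{proof}

\subsubsection{Equivalence and complexity consequence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A set that omits token $0$ has weight less than $2nM<M^3$, so its mass is below
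$\beta$. By Lemma~\ref{lem:mass}, the feasible sets of mass at least $\beta$ are
therefore exactly the sets $\{0\}\cup T$ with $w(T)=\tau$. By
\eqref{eq:digits}, this equation is equivalent to
\begin{equation}\label{eq:goal}
|T|=k\quad\text{and}\quad a(T)=t .
\end{equation}

Suppose that $T$ satisfies \eqref{eq:goal}. Since $t$ is even and $a_n$ is the
only odd $a_i$, we have $n\notin T$. Hence $T\cap[m]$ solves the Subset Sum
instance.

Conversely, a solution $I\subseteq[m]$ has at most $m<k$ elements, and there are
$(s-1)(m+1)\ge k$ indices with $a_i=0$. Adding $k-|I|$ of them to $I$ gives a
set that satisfies \eqref{eq:goal}.

So the optimum of ECMM is at least $\beta$ if and only if the Subset Sum
instance has a solution.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ecmd}}\label{app:ecmd}

\begin{proof}
We repeat the calculation behind Theorem~1 of \citet{toph}. Discard tokens of
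probability zero. Let $\Gamma=\Gamma_S$, extend $q=q_S$ by zero, and put
$\mu=(p+q)/2$. On $S$ we have $p_i/\mu_i=2\Gamma/(1+\Gamma)$ and
$q_i/\mu_i=2/(1+\Gamma)$. Off $S$ we have $p_i/\mu_i=2$. Therefore
\[
2\,\mathrm{JSD}(p\,\|\,q)=D_{KL}(p\,\|\,\mu)+D_{KL}(q\,\|\,\mu)
=2\ln2+\Gamma\ln\Gamma-(1+\Gamma)\ln(1+\Gamma).
\]
The derivative in $\Gamma$ is $\ln\bigl(\Gamma/(1+\Gamma)\bigr)<0$. So ECMD and
ECMM have the same optimal sets, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{The Exact-Mass Variant}\label{app:exact}

On the way to ECMM, \citet{toph} state that an auxiliary problem, ECME, is
NP-complete, with arithmetic counted at unit cost. ECME asks whether some
feasible set has mass exactly $2/3$ when $\alpha=2/5$. Our proof of
Theorem~\ref{thm:main} bypasses this problem, but it too has a short treatment.

\begin{proposition}\label{prop:exact}
ECME is NP-hard, and a proposed set can be verified with polynomially many
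unit-cost integer operations.
\end{proposition}

\begin{proof}
\textbf{Hardness.} Take a Subset Sum instance, where we may assume
$t\le A:=a([m])$. Put $C=200A^2$ and normalize the weights
\[
2C-t,\quad C+t-A,\quad a_1,\ \dots,\ a_m,
\]
whose total is $3C$. A set of weight $2C$ must contain the first token and omit
the second. So the sets of mass $2/3$ correspond to the solutions of the
instance. Each such set $S$ is feasible. Indeed, by \eqref{eq:log} the first
token contributes at most $t/(2C)$ to $H(q_S)$, and every other entry of $q_S$
is at least $1/(2C)$, so
\[
H(q_S)\le\frac{t}{2C}\bigl(1+\ln(2C)\bigr)\le\frac{2t}{\sqrt{2C}}\le\frac1{10}.
\]
On the other hand, every $p_i$ is at most $2/3$, so
$\frac25H(p)\ge\frac25\ln\frac32>\frac1{10}$.

\textbf{Verification.} For an arbitrary input, write $p_i=w_i/Z$ with integers
$w_i$ and $Z$. Put $v=w(S)$, $P_S=\prod_{i\in S}w_i^{w_i}$ and
$P=\prod_iw_i^{w_i}$, where $0^0=1$. The mass condition is $3v=2Z$. Since
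$vH(q_S)=\ln(v^v/P_S)$ and $ZH(p)=\ln(Z^Z/P)$, feasibility is the integer
inequality
\[
v^{5vZ}P^{2v}\le Z^{2vZ}P_S^{5Z}.
\]
Repeated squaring evaluates both sides with polynomially many multiplications.
\end{proof}

\section{Limitations}

Our reductions run in polynomial time on a Turing machine, but the verifier in
Proposition~\ref{prop:exact} relies on unit-cost arithmetic. We do not claim
membership in NP in the Turing model, and NP-hardness does not require it.
\citet{esy} show that such products of powers can be compared in polynomial
Turing time if the Lang--Waldschmidt conjecture holds.

The weights in our instances may be exponentially large, so
Theorem~\ref{thm:main} gives ordinary rather than strong NP-hardness. It
concerns exact optimization in the worst case, and says nothing about
approximation or about the distributions that language models produce in
practice.

\end{document}
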